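\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\X{\mathbb{X}^*}
\def\CS{\mathcal{S}}
\def\bH{\mathbf{H}}
\def\bI{\mathbf{I}}
\def\bM{\mathbf{M}}
\def\ba{\mathbf{a}}
\def\bd{\mathbf{d}}
\def\be{\mathbf{e}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Convergence Proof for Proximal Semismooth Newton Pursuit
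in $L_q$ $(0\le q<1)$ Regularized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal semismooth Newton pursuit minimizes an $L_q$ regularized objective,
$q\in[0,1)$, by alternating a proximal gradient step with a Newton step on the
current support. The main theorem of Zhou, Xiu, Wang and Peng says that the
method identifies the support and, under a second-order sufficient condition,
converges to a strict local minimizer. The rate is superlinear for a semismooth
gradient and quadratic for a strongly semismooth one. We give a short proof of
the full theorem. On the identified subspace the objective lies between two
quadratics. This one estimate yields convergence of the whole sequence,
stability of the proximal step and acceptance of the unit Newton step. The
proof also doubles the admissible range of the line search parameter, and an
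example shows that the new threshold cannot be raised.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{P}
\min_{\bx\in\R^n}~F(\bx):=f(\bx)+\lambda\|\bx\|_q^q. \tag{SOLq}
\end{equation}
Throughout, $f$ is a $C^1$ function on $\R^n$ with $\inf f>-\infty$,
$\lambda>0$, $q\in[0,1)$, and $\|\bx\|_q^q:=\sum_i|x_i|^q$ with the convention
$0^0:=0$. Zhou, Xiu, Wang and Peng \cite{ZXWP} proposed two algorithms for
\eqref{P}: proximal semismooth Newton pursuit (PSNP) and a conditional variant
(PCSNP). Their main result \cite[Theorems 4.1 and 4.2]{ZXWP} gives support
identification, convergence of the whole sequence, and a superlinear or
quadratic rate. Our aim is a simpler proof of this result.

\subsection{Prior arts}
We discuss the closest convergence results first, and then the arguments that
we borrow.

{\bf a) Proximal steps combined with Newton steps.}
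For $q=0$, a quadratically convergent subspace Newton method was given in
\cite{ZPX}. For $q\in(0,1)$, Wu, Pan and Yang \cite{WPY} obtained a superlinear
rate from the Kurdyka--{\L}ojasiewicz property and an error bound. Bareilles,
Iutzeler and Malick \cite{BIM} treated partly smooth regularizers, using the
implicit function theorem to show that the proximal gradient map is locally
smooth. Recent variants use cubic regularization \cite{XT} or, for convex
problems, Newton steps on faces \cite{NVV}. All these works take $f$ twice
continuously differentiable, so they do not contain the theorem of
\cite{ZXWP}. The only proof of that theorem known to us is the original one,
which is outlined in Table \ref{tab}.

{\bf b) Proof techniques.}
Lower bounds on non-zero entries in $L_q$ problems are well known
\cite{CXY,Lu}. They are used to identify the support in \cite{WPY,ZXWP}, and we
use them in the same way. Our descent lemma is the usual one for proximal
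gradient steps, localized to a ball as in \cite{ZXWP}. Trapping a descent
sequence near a minimizer is the idea of the capture theorem
\cite[Section 1.2]{Ber}, and the error estimate for a Newton step is that of Qi
and Sun \cite{QS}. Acceptance of the unit step for functions with semismooth
gradients goes back to Facchinei \cite{Fac}. We prove it by comparing both
function values with the optimal value. This idea is taken from the analysis of
forward-backward envelope methods by Themelis, Stella and Patrinos
\cite[Theorem 5.10]{TSP}; see also \cite[Theorem 5.12]{ATP}.

\begin{table}[t]
\centering\small
\caption{The steps of the two proofs. Numbers in the middle column refer to
\cite{ZXWP}.}\label{tab}
\smallskip
\begin{tabular}{p{0.21\textwidth}p{0.43\textwidth}p{0.26\textwidth}}
\toprule
Step & Proof in \cite{ZXWP} & This paper\\
\midrule
Size of non-zero entries & Cited description of the proximal operator
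(Proposition 2.3) & Compare $t$ with $0$ and $2t$\\[2pt]
Quadratic growth & Contradiction argument with block estimates of generalized
Hessians (Theorem 3.2) & Taylor's formula on the subspace\\[2pt]
Sequence convergence & Isolatedness and a lemma of Mor\'e and Sorensen
(Theorem 4.1) & One induction, giving \eqref{trap}\\[2pt]
Stability of the proximal step & Mean value estimates for two optimality
systems (Lemma 4.5) & A special case of \eqref{trap}\\[2pt]
Unit Newton step & Second-order directional expansions at the iterates
(Proposition 2.2, Lemma 4.6) & Subtract two quadratic bounds, see
\eqref{accept}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item[A.] \textit{A shorter proof.} Three short lemmas replace the eleven
auxiliary results behind the original proof (Propositions 2.1--2.3, Lemma 3.2,
Theorem 3.2 and Lemmas 4.1--4.6 of \cite{ZXWP}). The main saving is that the
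last three steps in Table \ref{tab} all follow from one pair of bounds on $F$.
We need no formula for the proximal operator and no Lipschitz or smoothness
property of it. The only results quoted are the standard facts (P1)--(P3)
below, which \cite{ZXWP} also uses.
\item[B.] \textit{The full statement, with a sharp threshold.} The hypotheses
of \cite{ZXWP} imply ours (Remark \ref{rem-full}). Semismoothness is needed at
the limit point only. The condition $\sigma<\sigma_*$ on the line search
parameter is relaxed to $\sigma<2\sigma_*$, and the factor $2$ is the largest
possible (Example \ref{ex}).
\end{itemize}

\subsection{Organization}
Section \ref{sec-pre} collects the standard facts and bounds the entries of a
proximal point. Section \ref{sec-opt} proves the two quadratic bounds. Section
\ref{sec-alg} recalls the algorithms and proves the main result, Theorems
\ref{thm-conv} and \ref{thm-rate}. Section \ref{sec-con} concludes.

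\section{Preliminaries}\label{sec-pre}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and
$\supp(\bx):=\{i:x_i\ne0\}$. For an index set $\CS$, the symbols $\bx_{\CS}$
and $\bH_{\CS}$ denote the corresponding sub-vector and principal sub-matrix.

A $C^1$ function $\varphi$ is called $LC^1$ at $\bx$ if $\nabla\varphi$ is
Lipschitz near $\bx$. Its generalized Hessian $\partial^2\varphi(\bx)$ is then
the Clarke Jacobian of $\nabla\varphi$ at $\bx$. Following \cite{ZXWP}, we call
$\varphi$ $SC^1$ (resp.\ $SC^2$) at $\bx$ if, in addition, $\nabla\varphi$ is
semismooth (resp.\ strongly semismooth, i.e., semismooth of order one) at $\bx$
in the sense of \cite{QS}. If $\varphi$ is $LC^1$ at every point of an open set
$U$, the following facts hold.
\begin{itemize}
\item[(P1)] \cite[Section 2]{HSN} For $\bx\in U$, $\partial^2\varphi(\bx)$ is a
non-empty compact set of symmetric matrices. The map $\partial^2\varphi$ is
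upper semicontinuous, and is bounded on compact subsets of $U$.
\item[(P2)] \cite[Theorem 2.3]{HSN} If the segment $[\bx,\bx+\bd]$ lies in $U$,
then for some $\by$ on it and some $\bH\in\partial^2\varphi(\by)$,
\[
\varphi(\bx+\bd)=\varphi(\bx)+\langle\nabla\varphi(\bx),\bd\rangle
+\tfrac12\langle\bH\bd,\bd\rangle.
\]
\item[(P3)] \cite[Theorem 2.3 and (2.17)]{QS} If $\varphi$ is $SC^1$ at
$\bx\in U$, then, as $\bd\to0$,
\[
\sup_{\bH\in\partial^2\varphi(\bx+\bd)}
\|\bH\bd-\nabla\varphi(\bx+\bd)+\nabla\varphi(\bx)\|=o(\|\bd\|).
\]
If $\varphi$ is $SC^2$ at $\bx$, the left-hand side is $O(\|\bd\|^2)$.
\end{itemize}
Put $E(\bx;\CS):=f(\bx)+\lambda\|\bx_{\CS}\|_q^q$, so that $E(\bx;\CS)=F(\bx)$
whenever $\supp(\bx)\subseteq\CS$. Near a point with support $\CS$, the added
term is $C^\infty$. It therefore translates $\partial^2f$ by its own Hessian
and contributes $O(\|\bd\|^2)$ in (P3). Hence $E(\cdot;\CS)$ inherits
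(P1)--(P3) from $f$ there. We write $\nabla_{\CS}E:=(\nabla E)_{\CS}$ and
$\partial^2_{\CS}E:=\{\bH_{\CS}:\bH\in\partial^2E\}$.

\subsection{Proximal Operator of the $L_q$ Norm}
For $\nu>0$ and $\ba\in\R^n$, let
\[
\Prox_\nu(\ba):=\argmin_{\bv\in\R^n}~\tfrac12\|\bv-\ba\|^2+\nu\|\bv\|_q^q.
\]
This set is non-empty, as the objective is coercive and lower semicontinuous.

\begin{lemma}\label{lem-prox}
Let $\bw\in\Prox_\nu(\ba)$ and $c(\nu):=((2-2^q)\nu)^{1/(2-q)}>0$. Then
$c(\nu)\le|w_i|\le|a_i|$ for every $i\in\supp(\bw)$.
\end{lemma}
\begin{proof}
The number $t:=w_i\neq0$ minimizes $h(s):=\frac12(s-a_i)^2+\nu|s|^q$. Thus
\[
0\le h(0)+h(2t)-2h(t)=t^2-(2-2^q)\nu|t|^q,
\]
which gives the lower bound. If $|t|>|a_i|$, then $h(a_i)<h(t)$, which is
impossible.
\end{proof}

\section{Optimality Analysis}\label{sec-opt}
\begin{definition}[{\bf P-stationary point} \cite{ZXWP}]
We call $\bx^*$ P-stationary with $\alpha>0$ if
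$\bx^*\in\Prox_{\alpha\lambda}(\bx^*-\alpha\nabla f(\bx^*))$.
\end{definition}
Given such a point, we set
\[
\CS^*:=\supp(\bx^*),\qquad \X:=\{\bx:\supp(\bx)\subseteq\CS^*\},\qquad
E:=E(\cdot;\CS^*).
\]
Then $F=E$ on the subspace $\X$. The proximal objective in the definition is
differentiable at its minimizer $\bx^*$ in the coordinates $i\in\CS^*$. Setting
these partial derivatives to zero gives
\begin{equation}\label{first}
\nabla_{\CS^*}E(\bx^*)=0.
\end{equation}
Suppose that $f$ is $LC^1$ at $\bx^*$. The second-order sufficient condition of
\cite{ZXWP} asks that every matrix in $\partial^2_{\CS^*}E(\bx^*)$ be positive
definite. By compactness, this means
\begin{equation}\label{sosc}
\sigma_*:=\tfrac12\min\{\lambda_{\min}(\bM):
\bM\in\partial^2_{\CS^*}E(\bx^*)\}>0.
\end{equation}
This $\sigma_*$ is the constant used in \cite{ZXWP}. If $\CS^*=\emptyset$, we
put $\sigma_*:=\infty$ and regard statements about empty matrices as vacuous.

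\begin{lemma}[{\bf Two quadratic bounds}]\label{lem-two}
Let $\bx^*$ be P-stationary, let $f$ be $LC^1$ at $\bx^*$, and let \eqref{sosc}
hold. For every $\mu\in(0,2\sigma_*)$ there are $L\ge\mu$ and $r>0$ such that,
whenever $\|\bx-\bx^*\|<r$,
\begin{align}
\bM&\succeq\mu\bI &&\text{for all }\bM\in\partial^2_{\CS^*}E(\bx),\label{pd}\\
F(\bx)-F(\bx^*)&\ge\tfrac{\mu}{2}\|\bx-\bx^*\|^2,\label{low}\\
F(\bx)-F(\bx^*)&\le\tfrac{L}{2}\|\bx-\bx^*\|^2&&\text{if }\bx\in\X.\label{up}
\end{align}
\end{lemma}
\begin{proof}
By (P1), there are $L\ge\mu$ and $r>0$ such that $\mu\bI\preceq\bM\preceq L\bI$
for all $\bM\in\partial^2_{\CS^*}E(\bx)$ with $\|\bx-\bx^*\|<r$. For
$\bx\in\X$, both \eqref{low} and \eqref{up} now follow from \eqref{first} and
(P2), applied to $E$ on $[\bx^*,\bx]$.

It remains to prove \eqref{low} off $\X$. Let $K$ bound $\|\nabla f\|$ on the
ball. Since $q<1$, we may decrease $r$ so that
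$\lambda t^q-Kt\ge\frac{\mu}{2}t^2$ for $0\le t<r$. The orthogonal projection
$\by$ of $\bx$ onto $\X$ also lies in the ball, and
\[
F(\bx)-F(\by)\ge\sum_{i\notin\CS^*}\big(\lambda|x_i|^q-K|x_i|\big)
\ge\tfrac{\mu}{2}\|\bx-\by\|^2.
\]
Add \eqref{low} at $\by$ and use
$\|\bx-\by\|^2+\|\by-\bx^*\|^2=\|\bx-\bx^*\|^2$.
\end{proof}

\section{Proximal Semismooth Newton Pursuit}\label{sec-alg}
We recall the algorithms of \cite{ZXWP}, with the constant proximal step size
$\alpha$ for which their convergence theory is stated. Fix $\bx^0\in\R^n$,
$\sigma>0$ and $\gamma\in(0,1)$. Iteration $k$ of PSNP has two steps.
\begin{itemize}
\item \textit{Proximal descent.} Pick
$\bw^k\in\Prox_{\alpha\lambda}(\bx^k-\alpha\nabla f(\bx^k))$ and put
$\CS^k:=\supp(\bw^k)$.
\item \textit{Newton pursuit.} Pick $\bM^k\in\partial^2_{\CS^k}E(\bw^k;\CS^k)$
and solve
\begin{equation}\label{newton}
\bM^k\bd^k_{\CS^k}=\nabla_{\CS^k}E(\bw^k;\CS^k),\qquad
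\supp(\bd^k)\subseteq\CS^k.
\end{equation}
Let $\beta_k$ be the first $\beta$ among $1,\gamma,\gamma^2,\dots$ with
\begin{equation}\label{test}
F(\bw^k-\beta\bd^k)\le F(\bw^k)-\tfrac{\sigma}{2}\|\beta\bd^k\|^2,
\end{equation}
and put $\bx^{k+1}:=\bw^k-\beta_k\bd^k$. If $\bd^k$ or $\beta_k$ does not
exist, put $\bx^{k+1}:=\bw^k$.
\end{itemize}
PCSNP attempts the Newton step only if $\CS^k=\supp(\bx^k)$, and otherwise puts
$\bx^{k+1}:=\bw^k$. In \cite{ZXWP} the proximal step must also decrease $F$ by
at least $\frac{\sigma}{4}\|\bw^k-\bx^k\|^2$. By Lemma \ref{lem-desc} below,
this is automatic.

\subsection{Convergence analysis}
Fix $\tau>0$ and define
\[
\Omega^0:=\{\bx:F(\bx)\le F(\bx^0)\},\qquad
R:=\sup_{\bx\in\Omega^0}\big(\|\bx\|+\tau\|\nabla f(\bx)\|\big),\qquad
\B:=\{\bx:\|\bx\|\le R\}.
\]
\begin{assumption}\label{ass}
If $q=0$, then $f$ is coercive. In all cases, $f$ is $LC^1$ at each point of
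$\B$.
\end{assumption}
Under this assumption $F$ is coercive, so $\Omega^0$ is bounded and $\B$ is
compact. By (P1), $\ell:=\sup\{\|\bH\|:\bH\in\partial^2f(\bx),\ \bx\in\B\}$ is
finite. From now on, $\{(\bx^k,\bw^k)\}$ is generated by PSNP or PCSNP with
\begin{equation}\label{alpha}
0<\alpha\le\min\{\tau,1/(\sigma+\ell)\}.
\end{equation}

\begin{remark}\label{rem-full}
In \cite{ZXWP}, the smoothness assumptions are imposed on the ball
$\{\bx:\|\bx\|^2<c_0\}$, where
\[
c_0:=5\sup_{\bx\in\Omega^0}
\big(\|\bx\|^2+\tau^2\|\nabla f(\bx)\|^2+\tau\lambda\|\bx\|_q^q\big),
\]
and $\ell$ in \eqref{alpha} is replaced by the corresponding supremum
$\sigma_0$ over that ball. Their standing hypothesis $\nabla f(0)\ne0$ gives
$c_0>0$. Since $R^2\le2c_0/5<c_0$, their ball contains $\B$, and
$\ell\le\sigma_0$. Thus every function and step size allowed in
\cite[Theorems 4.1 and 4.2]{ZXWP} is allowed here.
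\end{remark}

We treat the two steps alike by merging the iterates into one sequence:
\[
\bz^{2k}:=\bx^k,\qquad \bz^{2k+1}:=\bw^k.
\]

\begin{lemma}\label{lem-desc}
Under Assumption \ref{ass}, for all $j\ge0$,
\begin{equation}\label{desc}
F(\bz^{j+1})\le F(\bz^j)-\tfrac{\sigma}{2}\|\bz^{j+1}-\bz^j\|^2.
\end{equation}
Hence $\{\bz^j\}\subseteq\Omega^0\subseteq\B$, the values $F(\bz^j)$ converge,
and $\bz^{j+1}-\bz^j\to0$.
\end{lemma}
\begin{proof}
For odd $j$, \eqref{desc} is either \eqref{test} or trivial. Let $j=2k$. By
induction, $\bx^k\in\Omega^0$. Lemma \ref{lem-prox} gives
$\|\bw^k\|\le\|\bx^k-\alpha\nabla f(\bx^k)\|\le R$, so
$[\bx^k,\bw^k]\subseteq\B$. Write $\bv:=\bw^k-\bx^k$. From (P2), and from
comparing $\bw^k$ with $\bx^k$ in the proximal problem, we get
\begin{align*}
f(\bw^k)&\le f(\bx^k)+\langle\nabla f(\bx^k),\bv\rangle
+\tfrac{\ell}{2}\|\bv\|^2,\\
\lambda\|\bw^k\|_q^q&\le\lambda\|\bx^k\|_q^q
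-\langle\nabla f(\bx^k),\bv\rangle-\tfrac{1}{2\alpha}\|\bv\|^2.
\end{align*}
Adding these and using \eqref{alpha} gives \eqref{desc}. The other claims
follow because $\inf F>-\infty$.
\end{proof}

\begin{theorem}\label{thm-conv}
Under Assumption \ref{ass}, $\{\bx^k\}$ has an accumulation point, and every
accumulation point $\bx^*$ has the following properties.
\begin{itemize}
\item[1)] {\bf (Support identification)} The point $\bx^*$ is P-stationary with
$\alpha$, and $\CS^k=\supp(\bx^k)=\CS^*$ for all large $k$.
\item[2)] {\bf (Sequence convergence)} If \eqref{sosc} holds at $\bx^*$, then
$\bx^*$ is a strict local minimizer of $F$ with quadratic growth, and both
$\{\bx^k\}$ and $\{\bw^k\}$ converge to $\bx^*$. Moreover, there is a constant
$\kappa$ such that, for all large $m$,
\begin{equation}\label{trap}
\|\bz^j-\bx^*\|\le\kappa\|\bz^m-\bx^*\|\qquad\text{for all }j\ge m.
\end{equation}
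\end{itemize}
\end{theorem}
\begin{proof}
Since $\B$ is compact, accumulation points exist and lie in $\B$. In
particular, $f$ is $LC^1$ at $\bx^*$.

1) By Lemma \ref{lem-desc}, $\bx^k\to\bx^*$ and $\bw^k\to\bx^*$ along a common
subsequence. For each $\bv\in\R^n$,
\[
\tfrac12\|\bw^k-\bx^k+\alpha\nabla f(\bx^k)\|^2+\alpha\lambda\|\bw^k\|_q^q
\le\tfrac12\|\bv-\bx^k+\alpha\nabla f(\bx^k)\|^2+\alpha\lambda\|\bv\|_q^q.
\]
As $\|\cdot\|_q^q$ is lower semicontinuous, the inequality passes to the limit.
Thus $\bx^*$ is P-stationary.

By Lemma \ref{lem-prox}, the non-zero entries of $\bw^k$ have modulus at least
$c:=c(\alpha\lambda)$. For large $k$ we have $\|\bw^k-\bx^k\|<c$, and so
\[
\supp(\bx^{k+1})\subseteq\supp(\bw^k)\subseteq\supp(\bx^k),
\]
where the first inclusion holds by construction. These decreasing finite sets
are eventually equal to a single set $\CS$. The entries of $\bw^k$ then vanish
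off $\CS$ and have modulus at least $c$ on $\CS$. The same holds for the
subsequential limit $\bx^*$, so $\CS=\CS^*$.

2) Fix $\mu\in(0,2\sigma_*)$, take $L$ and $r$ from Lemma \ref{lem-two}, and
put $\kappa:=\sqrt{L/\mu}\ge1$. Quadratic growth is \eqref{low}. Choose $j_0$
such that $\bz^j\in\X$ and $\|\bz^{j+1}-\bz^j\|<r/2$ for all $j\ge j_0$. Let
$m\ge j_0$ satisfy $\kappa\|\bz^m-\bx^*\|<r/2$. We prove \eqref{trap} by
induction on $j$. It is clear for $j=m$. If it holds for $j$, then
$\|\bz^{j+1}-\bx^*\|<r$, so \eqref{low}, \eqref{desc} and \eqref{up} give
\[
\tfrac{\mu}{2}\|\bz^{j+1}-\bx^*\|^2\le F(\bz^{j+1})-F(\bx^*)
\le F(\bz^m)-F(\bx^*)\le\tfrac{L}{2}\|\bz^m-\bx^*\|^2.
\]
This is \eqref{trap} for $j+1$. Since $\bx^*$ is an accumulation point, $m$ can
be chosen with $\|\bz^m-\bx^*\|$ arbitrarily small. Hence $\bz^j\to\bx^*$, and
so every large $m$ qualifies.
\end{proof}

\subsection{Local convergence rate}
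\begin{theorem}\label{thm-rate}
Let Assumption \ref{ass} hold, and let $\bx^*$ be an accumulation point of
$\{\bx^k\}$ at which $f$ is $SC^1$ and \eqref{sosc} holds. If
$\sigma\in(0,2\sigma_*)$, then the Newton step is taken with $\beta_k=1$ for
all large $k$, and
\[
\|\bx^{k+1}-\bx^*\|=o(\|\bx^k-\bx^*\|).
\]
If $f$ is $SC^2$ at $\bx^*$, then
$\|\bx^{k+1}-\bx^*\|=O(\|\bx^k-\bx^*\|^2)$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem-two} with some $\mu\in(\sigma,2\sigma_*)$, and let $k$ be
large. By Theorem \ref{thm-conv}, $\be^k:=\bw^k-\bx^*\to0$ and
$\CS^k=\supp(\bx^k)=\CS^*$. So both algorithms attempt the Newton step, and
\eqref{newton} has a unique solution by \eqref{pd}. Put
$\bu^k:=\bw^k-\bd^k$. Both $\be^k$ and $\bu^k$ lie in $\X$, and \eqref{newton}
and \eqref{first} give
\begin{equation}\label{err}
\bM^k(\bu^k-\bx^*)_{\CS^*}
=\bM^k\be^k_{\CS^*}-\nabla_{\CS^*}E(\bx^*+\be^k)+\nabla_{\CS^*}E(\bx^*).
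\end{equation}
The right-hand side is a sub-vector of the residual in (P3) for $E$ at $\bx^*$,
with $\bd=\be^k$. Since $\|(\bM^k)^{-1}\|\le1/\mu$, there are numbers
$\theta_k\ge0$ with
\[
\|\bu^k-\bx^*\|\le\theta_k\|\be^k\|,\qquad\theta_k\to0,
\]
and we can take $\theta_k=O(\|\be^k\|)$ in the $SC^2$ case. In particular,
$\bu^k\to\bx^*$ and $\|\bd^k\|\le(1+\theta_k)\|\be^k\|$. Now subtract
\eqref{up} at $\bu^k$ from \eqref{low} at $\bw^k$. Because $\mu>\sigma$, for
large $k$ we obtain
\begin{equation}\label{accept}
F(\bw^k)-F(\bu^k)\ge\tfrac12(\mu-L\theta_k^2)\|\be^k\|^2
\ge\tfrac{\sigma}{2}(1+\theta_k)^2\|\be^k\|^2\ge\tfrac{\sigma}{2}\|\bd^k\|^2.
\end{equation}
Thus $\beta_k=1$, $\bx^{k+1}=\bu^k$, and
$\|\bx^{k+1}-\bx^*\|\le\theta_k\|\be^k\|$. Finally, \eqref{trap} with $m=2k$
and $j=2k+1$ gives $\|\be^k\|\le\kappa\|\bx^k-\bx^*\|$, and both rates follow.
\end{proof}

\begin{remark}
The proof uses semismoothness once, in \eqref{err}, and only at the fixed point
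$\bx^*$. The original proof expands around the moving points $\bw^k$ by means
of \cite[Proposition 2.2]{ZXWP}. That proposition asserts that $\bM\bd_{\CS}$
agrees up to $o(\|\bd\|)$ with the directional derivative of $\nabla_{\CS}E$ at
$\bx$, for every generalized Hessian $\bM$ at $\bx$ itself. As stated, this
fails for $n=1$, $q=0$, $f(x)=\frac12\max\{x-1,0\}^2$, $x=1$, $\bM=0$ and
$d>0$. The proof above shows that the convergence theorem is unaffected.
\end{remark}

\begin{remark}
Assumption \ref{ass} served only to provide the upper bound on $f(\bw^k)$ in
Lemma \ref{lem-desc} and an accumulation point at which $f$ is $LC^1$. Suppose
instead that $f$ is $\ell$-strongly smooth, so that this upper bound holds
globally. Then \eqref{desc} still holds, and both theorems apply to any
accumulation point at which $f$ is $LC^1$. If moreover $q=0$ and $f$ is
quadratic, as in compressive sensing, the right-hand side of \eqref{err}
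vanishes. In the setting of Theorem \ref{thm-rate}, $\bx^*$ is then reached in
finitely many steps.
\end{remark}

\subsection{An example}
The threshold $2\sigma_*$ in Theorem \ref{thm-rate} cannot be raised.

\begin{example}\label{ex}
Let $n=1$, $q=0$, $f(x)=\frac12(x-1)^2$, $x^0=2$ and $\sigma>1$. Here $\ell=1$,
so \eqref{alpha} forces $\alpha<1$. Take $0<\lambda<\alpha/2$. If $x^k>1$, then
$a:=x^k-\alpha f'(x^k)>1$ and $a^2/2>\alpha\lambda$. Hence $w^k=a$ and
$d^k=a-1$. For $\beta\in(0,1]$, test \eqref{test} reads
$(1-\beta)^2\le1-\sigma\beta^2$, that is, $\beta\le2/(1+\sigma)$. So $\beta_k$
equals a constant $\bar\beta\in(0,1)$, and
\[
x^{k+1}-1=(1-\bar\beta)(1-\alpha)(x^k-1)>0\qquad\text{for all }k.
\]
The limit $x^*=1$ has $2\sigma_*=1$. Thus the convergence is only linear for
every $\sigma>2\sigma_*$.
\end{example}

\section{Conclusion}\label{sec-con}
The proximal step of PSNP and PCSNP decreases $F$, makes accumulation points
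stationary, and keeps non-zero entries away from zero. Nothing else about it is
needed. Once the support is fixed, the two quadratic bounds of Lemma
\ref{lem-two} and the standard Newton estimate \eqref{err} give the rest of the
convergence theorem of \cite{ZXWP}, for all $q\in[0,1)$ at once.

\end{document}
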